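\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{All counterexamples in sampled phase retrieval with polynomial--Gaussian windows: A nowhere dense set in $L^2(\bbR)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
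\maketitle

\begin{abstract}
No window and no lattice allow every square-integrable signal to be recovered from the magnitudes of its sampled short-time Fourier transform. For the Gaussian window, the counterexamples are even dense in $L^2(\bbR)$. We determine all counterexamples when the window is a Gaussian times any polynomial of degree at least two and the lattice is a sufficiently fine square lattice. The only ambiguity is one that every window has: conjugating the coefficients in a sparse Gabor expansion generated by the reflected window. Uniqueness therefore holds on an explicit open dense set. In particular, one fixed lattice determines all compactly supported signals and all bandlimited signals among all of $L^2(\bbR)$. If the window is not a multiple of a real function, the same is true of all real-valued signals.
\end{abstract}

\begin{IEEEkeywords}
Phase retrieval, short-time Fourier transform, Hermite windows, sampling result
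\end{IEEEkeywords}

\section{Introduction}

In ptychography and in audio processing, a signal is observed through a moving window, and only intensities are recorded. For a point $(x,\omega)$ of the time-frequency plane, which we identify with $z=x-\rmi\omega$, let
\[
\rho(z)f(t):=\rme^{-\pi\rmi x\omega}\rme^{2\pi\rmi\omega t}f(t-x).
\]
Up to a unimodular factor, the \emph{short-time Fourier transform} of $f\in L^2(\bbR)$ with window $\psi$ is $\calG_\psi f(z):=\langle f,\rho(z)\psi\rangle$. The Gaussian window $\varphi(t)=2^{1/4}\rme^{-\pi t^2}$ gives the Gabor transform. \emph{Sampled phase retrieval} asks whether the values of $|\calG_\psi f|$ on a lattice determine $f$.

\subsection{Prior work: Counterexamples on lattices}

We write $f\sim g$ if $f=\rme^{\rmi\alpha}g$ for some $\alpha\in\bbR$. Magnitudes cannot separate such signals.

\begin{definition}[Counterexamples]
For $\Lambda\subset\bbC$, the set $\mathfrak C_\psi(\Lambda)$ of \emph{counterexamples} consists of those $f\in L^2(\bbR)$ for which some $g\in L^2(\bbR)$ satisfies $g\not\sim f$ and $|\calG_\psi g|=|\calG_\psi f|$ on $\Lambda$.
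\end{definition}

Alaifari and Wellershoff \cite{AW} found counterexamples for the Gaussian on every lattice, and Wellershoff \cite{W1} classified the ambiguities on equidistant parallel lines. Alaifari, Bartolucci and Wellershoff \cite{ABW} then proved that $\mathfrak C_\varphi(\Lambda)$ is dense in $L^2(\bbR)$ for every lattice (see also \cite{ABSW}). They multiply the Bargmann transforms of one ambiguous pair by a common factor. For lattices of density greater than one, the complement of $\mathfrak C_\varphi(\Lambda)$ is dense too. This was shown in \cite{W2}, which also raises the question of the exact structure of the recoverable set.

Changing the window cannot remove all counterexamples. Grohs and Liehr \cite{GL1,GL2} constructed them for every window and lattice, by conjugating the coefficients in a sum of shifts of the reflected window $\check\psi(t):=\psi(-t)$. Their shifts lie on a line, but the same computation applies to a full lattice of shifts. On $a\bbZ^2$ it gives the pairs
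\begin{equation}\label{eq:universal}
f=\sum_{\mu\in a^{-1}\bbZ^2}c_\mu\,\rho(\zeta+\mu)\check\psi,\qquad
\tilde f=\sum_{\mu\in a^{-1}\bbZ^2}\overline{c_\mu}\,\rho(\zeta+\mu)\check\psi,
\end{equation}
where $\zeta\in\bbC$ and, for a Schwartz window, $c\in\ell^2$ is arbitrary. We call this the \emph{universal ambiguity}.

Positive results avoid these examples by restricting the class of competing signals \cite{GL3}, by using several windows \cite{GLR1}, or by giving up lattices \cite{GL4,GLR2,DGLT}. In particular, \cite{DGLT} constructs uniformly discrete uniqueness sets for the windows considered here. We are not aware of an earlier description of all counterexamples on a fine lattice, for any window.

\subsection{Our contributions}

Let $\psi=p\varphi$, where $p$ is any complex polynomial of degree at least two. These windows are dense in $L^2(\bbR)$ and include all Hermite functions of order at least two. We prove that, for small $a$, \emph{the universal ambiguity is the only ambiguity on $a\bbZ^2$ besides the global phase} (Theorem~\ref{thm:main}). Nothing is assumed about the two signals beyond square-integrability.

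It follows that the counterexamples are nowhere dense. No counterexample is compactly supported or bandlimited, and none is real-valued unless $\psi$ is a multiple of a real function (Theorem~\ref{thm:consequences}). Thus the density phenomenon of \cite{ABW} disappears on fine lattices under arbitrarily small perturbations of the window, such as $\psi(t)=(1+\rmi\epsilon t^2)\varphi(t)$.

\subsection*{Notation}

We identify $\bbZ^2$ with $\bbZ+\rmi\bbZ$ and put $z\cdot z':=\Re(\bar zz')$. The closed disc with centre $z$ and radius $R$ is $D(z,R)$, and $D(R):=D(0,R)$. The \emph{type} of an entire function $F$ is $\limsup_{z\to\infty}|z|^{-2}\log|F(z)|$. A \emph{linear phase} is a function $\theta(\lambda)=\rme^{\rmi(\alpha+\xi\cdot\lambda)}$ on $\bbZ^2$, where $\alpha\in\bbR$ and $\xi\in\bbC$. The linear phases form a compact set under pointwise convergence. Throughout, $\psi=p\varphi$ is fixed and $d:=\deg p\geq2$.

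\section{The relation to the Bargmann transform}

The Bargmann transform $\calB$ maps $L^2(\bbR)$ unitarily onto the Fock space of entire functions that are square-integrable against $\rme^{-\pi|z|^2}$ \cite{G}. It maps $\psi$ to a polynomial $\sum_{k\leq d}c_kz^k$ of degree $d$. Since $\calB\rho(z)f(\zeta)=\rme^{\pi\bar z\zeta-\pi|z|^2/2}\calB f(\zeta-z)$, we have
\begin{equation}\label{eq:bargmann}
\calG_\psi f(z)=\rme^{-\pi|z|^2/2}\sum_{k=0}^d\overline{c_k}\Big(\frac1\pi\frac{\mathrm d}{\mathrm dz}-\bar z\Big)^k\calB f(z),
\end{equation}
where $\bar z$ is treated as a constant.

We rescale so that the sampling lattice becomes $\bbZ^2$. Put
\[
b:=\sqrt\pi\,a,\qquad Z:=bz,\qquad \partial:=\frac{\mathrm d}{\mathrm dZ}=\frac1b\frac{\mathrm d}{\mathrm dz},
\]
and call $F(z):=\calB f(az)$ the \emph{rescaled transform} of $f$. Then $F\rme^{-|Z|^2/2}$ is bounded by $\|f\|_2$ and is square-integrable on $\bbC$. By \eqref{eq:bargmann}, there are a constant $C_\psi\neq0$ and a monic polynomial $\gamma(X)=X^d+\gamma_1X^{d-1}+\cdots+\gamma_d$, both independent of $a$, such that
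\[
\calG_\psi f(az)=C_\psi\rme^{-|Z|^2/2}V_F(z),\qquad V_F:=\gamma(W-\partial)F,\qquad W=\bar Z.
\]
We also regard $V_F$ as a polynomial in an indeterminate $W$. Its coefficients are entire and its leading coefficient is $F$. For holomorphic $r$, the Leibniz rule gives
\begin{equation}\label{eq:leibniz}
V_{rF}=\sum_{j=0}^d\frac{(-1)^j}{j!}\,(\partial^jr)\,\partial_W^jV_F .
\end{equation}

\section{The universal ambiguity is the only one}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\psi=p\varphi$ with $\deg p\geq2$. There is $a_0>0$ such that, for $0<a<a_0$ and $f,g\in L^2(\bbR)$, the following are equivalent.
\begin{enumerate}
\item $|\calG_\psi f|=|\calG_\psi g|$ on $a\bbZ^2$.
\item Either $g\sim f$, or $f$ has the form \eqref{eq:universal} for some $\zeta\in\bbC$ and $c\in\ell^2$, and $g\sim\tilde f$.
\end{enumerate}
\end{theorem}

We deduce it from a statement about entire functions.

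\begin{theorem}\label{thm:entire}
Let $a$ be sufficiently small, and let $A,B$ be linearly independent rescaled transforms such that $V_A\overline{V_B}$ is real on $\bbZ^2$. Then $\overline{V_A}=\theta V_A$ on $\bbZ^2$ for some linear phase $\theta$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use standard facts about Gabor systems with Schwartz windows \cite{G,J}. For small $a$, the system $(\rho(\lambda)\psi)_{\lambda\in a\bbZ^2}$ is a frame with a Schwartz dual window $\psi^\sharp$, and $(\rho(\mu)\check\psi)_{\mu\in a^{-1}\bbZ^2}$ is a Riesz sequence. For Schwartz $u$ and $v\in L^2(\bbR)$, Janssen's identity reads
\begin{equation}\label{eq:janssen}
\sum_{\lambda\in a\bbZ^2}\langle u,\rho(\lambda)v\rangle\rho(\lambda)\psi^\sharp
=a^{-2}\sum_{\mu\in a^{-1}\bbZ^2}\langle\psi^\sharp,\rho(\mu)v\rangle\rho(\mu)u.
\end{equation}

We have $\rho(z)\rho(z')=\rme^{\pi\rmi\Im(\bar zz')}\rho(z+z')$, and the operator $u\mapsto\rho(z)\check u$ is self-adjoint. Hence, for $\lambda\in a\bbZ^2$ and $\mu\in a^{-1}\bbZ^2$, the number $\langle\rho(\zeta+\mu)\check\psi,\rho(\lambda)\psi\rangle$ is a real multiple of $\rme^{-\pi\rmi\Im(\bar\lambda\zeta)}$. So $f$ and $g=\tilde f$ in \eqref{eq:universal} satisfy
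\begin{equation}\label{eq:twin}
\overline{\calG_\psi g(\lambda)}=\rme^{2\pi\rmi\Im(\bar\lambda\zeta)}\calG_\psi f(\lambda),\qquad\lambda\in a\bbZ^2 .
\end{equation}
Thus 2) implies 1).

Assume 1) and $f\not\sim g$. By the frame property, $f$ and $g$ are linearly independent. Let $F,G$ be their rescaled transforms, and put $A=F+G$ and $B=\rmi(F-G)$. Then $V_A\overline{V_B}$ is real on $\bbZ^2$. Choose $t\in\bbR$ such that $V_{A+tB}$ vanishes at a lattice point only if both $V_A$ and $V_B$ do. Theorem~\ref{thm:entire}, applied to $A+tB$ and $B$, gives a linear phase $\theta$. At every lattice point, $V_A$ and $V_B$ are real multiples of $V_{A+tB}$. Therefore $\overline{V_A}=\theta V_A$ and $\overline{V_B}=\theta V_B$, and so $\overline{V_G}=\theta V_F$.

After changing the global phase of $g$, we obtain \eqref{eq:twin} for some $\zeta$. Equivalently,
\[
\calG_\psi f(\lambda)=\langle u,\rho(\lambda)v\rangle,\qquad u=\rho(\zeta)\check\psi,\quad v=\rho(\zeta)\check g .
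\]
The left side of \eqref{eq:janssen} is now $f$, so $f$ has the form \eqref{eq:universal}. Both $g$ and $\tilde f$ satisfy \eqref{eq:twin}, and hence $g=\tilde f$.
\end{proof}

The next four sections prove Theorem~\ref{thm:entire}. We first show that $V_A$ and $V_B$ are coprime as polynomials in $W$. We then show that, up to very small errors, the only relations between holomorphic and antiholomorphic functions on a fine lattice come from the exponentials that are real on the lattice. This turns the hypothesis into a polynomial identity, from which we deduce that the phase of $V_A^2$ is linear near most lattice points. A maximum principle then gives one exact linear phase on the whole lattice.

\section{The polynomials $V_A$ and $V_B$ are coprime}

We use Cartan's estimate \cite[Lecture~11]{L} in the following form. If $F$ is entire, $|F(0)|=1$ and $0<\epsilon<1$, then
\[
\log|F|\geq-C_\epsilon\log\max_{D(6R)}|F|
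\]
in $D(R)$, outside discs whose radii sum to at most $\epsilon R$. The next lemma is an instance of the method of sliding paraboloids \cite{S}.

\begin{lemma}\label{lem:contact}
For $0<\epsilon<1$ there is $T_\epsilon$ with the following property. Let $F\not\equiv0$ be entire with $|F(z)|\leq C\rme^{\sigma|z|^2}$, where $\sigma>0$, and let $\tau\geq T_\epsilon\sigma$. For all large $R$, the set of $z\in D(R)$ such that
\begin{equation}\label{eq:contact}
|F(z+\zeta)|\leq|F(z)|\,\rme^{\xi\cdot\zeta+\tau|\zeta|^2}\quad\text{for all }\zeta\in\bbC,
\end{equation}
with some $|\xi|\leq\tau R$, has area at least $(1-\epsilon)^2\pi R^2$.
\end{lemma}

\begin{proof}
For $y\in D((1-\epsilon)R)$, let $z$ maximise $\log|F(z)|-\tau|z-y|^2$. Then \eqref{eq:contact} holds with $\xi=2\tau(z-y)$. By Cartan's estimate, $y$ is within $\epsilon R/4$ of a point where $\log|F|\geq-C'_\epsilon\sigma R^2$. Hence $|z-y|\leq\epsilon R/2$ if $T_\epsilon$ is large. Moreover, $y=z-\nabla\log|F|(z)/(2\tau)$. At a maximiser, the derivative of this map is positive semidefinite with trace $2$, so its determinant lies in $[0,1]$. The area formula finishes the proof.
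\end{proof}

\begin{lemma}\label{lem:coprime}
Under the assumptions of Theorem~\ref{thm:entire}, the resultant of $V_A$ and $V_B$ with respect to $W$ is not the zero function.
\end{lemma}

\begin{proof}
Suppose that the resultant vanishes along a sequence of examples with $a\to0$. We work in the variable $Z$ and pass to subsequences freely. Apply Lemma~\ref{lem:contact} with $\sigma=2$ and $\epsilon=1/4$ to $A$ and to $A\partial B-B\partial A$. The two sets have a common point $Z_0$. With $r=B/A$, we get
\[
A(Z_0+\zeta)=A(Z_0)\rme^{\kappa\zeta}\phi_1(\zeta),\qquad
\partial r(Z_0+\zeta)=\partial r(Z_0)\,\rme^{t\zeta}\phi_2(\zeta)/\phi_1(\zeta)^2,
\]
where $\kappa,t\in\bbC$, $\partial r(Z_0)\neq0$, $\phi_j(0)=1$ and $|\phi_j|\leq\rme^{C|\zeta|^2}$ with an absolute constant $C$. In particular, $|\phi_j|\geq1/2$ on a fixed disc about $0$. On this disc, $P:=V_A/A$ is a monic polynomial in $X=W-\kappa$ with bounded coefficients. By \eqref{eq:leibniz},
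\begin{equation}\label{eq:Phi}
\Phi:=\frac{V_B}{V_A}=\sum_{j=0}^d\frac{(-1)^j}{j!}\,(\partial^jr)\,\frac{\partial_X^jP}{P}.
\end{equation}
Suppose that $t\to\infty$. At $Z_0$ and at any root of $P$, formula \eqref{eq:leibniz} gives $V_B/(A\partial r)=(-1)^dt^{d-1}(1+o(1))\neq0$. This contradicts the vanishing of the resultant. So $t$ is bounded.

The function $\Phi$ is real at the lattice points where it is defined. This is preserved by real affine changes of $r$, so we may arrange that $\Re r(Z_0)=0$ and $|r(Z_0)|+|\partial r(Z_0)|=1$. Then $r(Z_0+\cdot)$ and $\phi_1$ converge near $0$. We denote the limits by $r$ and $\phi_1$, and note that $r$ is not a real constant. The lattice points become dense, and at them $X=X_0+\bar\zeta$ with $X_0=\bar Z_0-\kappa$. If $X_0\to\infty$, then \eqref{eq:Phi} shows that $r$ is real on a disc, which is impossible.

So $X_0$ converges. Setting $X=X_0+\zeta'$ in \eqref{eq:Phi}, we obtain a limit $\Phi(\zeta,\zeta')$ that is real for $\zeta'=\bar\zeta$. Thus $r$ is not constant, and
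\[
\Phi(\zeta,\zeta')=\overline{\Phi(\bar\zeta',\bar\zeta)}.
\]
As $\Phi$ is rational of degree at most $d$ in $\zeta'$, it is also rational in $\zeta$. By interpolation at $2d+1$ values of $\zeta'$, it is jointly rational. The coefficients of $1$ and $\zeta'^{-2}$ in its expansion at $\zeta'=\infty$ show that $r$ and $\partial\phi_1/\phi_1$ are rational. So $P$ has rational coefficients.

Now let $\zeta\to\infty$ with $\zeta'$ fixed and generic. The quotients $\partial_X^jP/P$ stay bounded, and $\partial^jr/r\to0$ for $j\geq1$. Hence $\Phi\to r(\infty)\in\bbC\cup\{\infty\}$. By symmetry, this limit equals $\overline{r(\bar\zeta')}$. So $r$ is constant, a contradiction.
\end{proof}

\section{Holomorphic and antiholomorphic functions on a fine lattice}

Assume from now on that Theorem~\ref{thm:entire} fails for a sequence $(a_n,A_n,B_n)$ with $a_n\to0$. We normalise the underlying signals to have norm one, and we suppress the index $n$.

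\subsection{Choice of scale}

For $1\leq|\nu|\leq2$, put
\[
E_\nu(z):=A(z)\,\partial A(z+\nu)-A(z+\nu)\,\partial A(z)-b\bar\nu A(z)A(z+\nu).
\]
This function is not identically zero. Otherwise $A(z+\nu)=C\rme^{b^2\bar\nu z}A(z)$, and translation by $\nu$ would multiply the nonzero square-integrable function $|A|\rme^{-|Z|^2/2}$ by a constant. By compactness in $\nu$ and $\theta$, we can choose $R=R_n\geq\max(n,1/b)$ so large that the following hold.
\begin{itemize}
\item[(R1)] Each of $A$, $A\partial B-B\partial A$, the resultant of Lemma~\ref{lem:coprime}, and the functions $E_\nu$ has modulus at least $1/R$ somewhere in $D(1)$.
\item[(R2)] For every linear phase $\theta$, we have $|\overline{V_A}-\theta V_A|\geq1/R$ somewhere in $\bbZ^2\cap D(\sqrt R)$.
\item[(R3)] The conclusion of Lemma~\ref{lem:contact} holds for $A$ with $\sigma=b^2$, $\tau=b$ and some $\epsilon_n\to0$.
\end{itemize}

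Fix a non-principal ultrafilter on $\mathbb N$. Limits and the symbols $o$ and $O$ refer to it, and inequalities are asserted for a set of $n$ in it. Constants do not depend on $n$. If a statement holds for each large fixed value of a parameter, a diagonal argument lets the parameter tend slowly to infinity. A property holds for \emph{most} $\lambda\in\bbZ^2$ if, for every $M$, it fails at only $o(R^2)$ lattice points of $D(MR)$.

\subsection{Two fields}

A sequence $F$ of entire functions is \emph{moderate} if $\max_{D(MR)}|F|\leq\rme^{o(R^2)}$ for every $M$. It is \emph{negligible} if there is $c>0$ such that $\max_{D(MR)}|F|\leq\rme^{-cR^2}$ for every $M$. Both classes are preserved by $\partial$ and by bounded translations. Since $b\to0$, the functions $A$ and $B$ are moderate.

\begin{lemma}\label{lem:cartan}
Let $F$ be moderate and not negligible, and fix $\epsilon,M,L>0$. Then $|F|\geq\rme^{-\epsilon R^2}$ holds
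\begin{enumerate}
\item in $D(MR)$, outside discs whose radii sum to at most $\epsilon R$;
\item on $D(\lambda,L)$, for most $\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\max_{D(R)}|F|\leq\rme^{-cR^2}$ for some $c>0$, then the three circles theorem, with a large outer radius, shows that $F$ is negligible. So $|F|\geq\rme^{-o(R^2)}$ at some point of $D(R)$, and Cartan's estimate about this point gives 1). By Jensen's formula, $F$ has $o(R^2)$ zeros in each $D(MR)$. Hence, for most $\lambda$, the disc $D(\lambda,3L)$ is free of zeros. Since 1) holds for every $\epsilon$, most of the discs $D(\lambda,L)$ also contain a point where $|F|\geq\rme^{-\epsilon R^2/5}$. Harnack's inequality gives 2).
\end{proof}

Consider the sequences of functions $u:\bbZ^2\to\bbC$ such that, for every $\epsilon>0$, we have $|u|\leq\rme^{\epsilon R^2}$ at most points. Let $\calM$ be the ring of these sequences, modulo those that satisfy $|u|\leq\rme^{-cR^2}$ at most points for some $c>0$. By Lemma~\ref{lem:cartan}, a moderate function is either negligible or invertible in $\calM$. So the quotients of moderate functions form a field $\calK\subset\calM$ with the derivation $\partial$. Its complex conjugate $\overline\calK$ is another subfield of $\calM$. An element of $\calM$ is \emph{real} if it equals its conjugate.

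The exponentials $\chi_\mu(z):=\rme^{\pi\bar\mu z}$, $\mu\in\bbZ^2$, are real on $\bbZ^2$. They are the source of the counterexamples in \cite{ABW}. A \emph{short sum} is a function $P=\sum_{|\mu|\leq m}c_\mu\chi_\mu$ with $1\leq m=o(R)$ and $\max|c_\mu|\leq\rme^{o(R^2)}$. Short sums are moderate, and
\begin{equation}\label{eq:coefficients}
\max|c_\mu|\leq\rme^{Cm^2}\max_{D(R)}|P|.
\end{equation}
To see this, apply $\prod_{\mu'\neq\mu}(\mathrm d/\mathrm dz-\pi\bar\mu')$ to $P$ at $0$, where $\mu'$ runs through $\bbZ^2\cap D(m)$. There are $J\asymp m^2$ factors. By Cauchy's estimates, the result has modulus at most $(J/R+\pi m)^J\max_{D(R)}|P|$. It equals $c_\mu\prod\pi(\bar\mu-\bar\mu')$, and this product has modulus at least $(m/C)^J$.

Let $\calL\subset\calK\cap\overline\calK$ be the field of quotients of short sums. Conjugation acts on $\calL$ by conjugating the coefficients $c_\mu$. The field $\calL$ has the commuting derivations $\partial$ and $\bar\partial$, where $\bar\partial h:=\overline{\partial\bar h}$. Thus
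\[
\partial\chi_\mu=\pi b^{-1}\bar\mu\chi_\mu,\qquad\bar\partial\chi_\mu=\pi b^{-1}\mu\chi_\mu .
\]

For fixed $L\geq1$, the expression $\|\sum c_\mu\chi_\mu\|_\lambda:=\sum|c_\mu\chi_\mu(\lambda)|\rme^{\pi L|\mu|}$ is a Banach algebra norm on formal series. It dominates the supremum on $D(\lambda,L)$.

\begin{lemma}\label{lem:expansion}
If the short sum $Q$ is not negligible, then for most $\lambda$ it has an inverse with $\|Q^{-1}\|_\lambda\leq\rme^{o(R^2)}$, uniformly in each $D(MR)$.
\end{lemma}

\begin{proof}
Write $Q=\sum c_\mu\chi_\mu$. The convex function $\Psi(z)=\max_\mu\log|c_\mu\chi_\mu(z)|$ has slopes in $\pi\bbZ^2$ of size $o(R)$. Hence $\Delta\Psi$ has mass $o(R^2)$ in each $D(MR)$.

Suppose that $\Psi$ is not affine on $D(\lambda,L+2)$, and subtract an affine piece that is active at $\lambda$. The result is nonnegative and vanishes at $\lambda$. It dominates an affine function of slope at least $\pi$ that is positive somewhere in this disc. Taking circle means, we see that the mass of $\Delta\Psi$ in $D(\lambda,3L+6)$ is bounded below by a positive constant.

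So, for most $\lambda$, a single term $c_\mu\chi_\mu$ is maximal throughout $D(\lambda,L+2)$. Then $\|Q/(c_\mu\chi_\mu)-1\|_\lambda\leq\sum_{\mu'\neq0}\rme^{-2\pi|\mu'|}<1/2$. Since $\Psi(\lambda)\geq-o(R^2)$, the claim follows.
\end{proof}

Every $h=P/Q\in\calL$ therefore has a \emph{local expansion} $\sum h_\mu\chi_\mu$ of norm at most $\rme^{o(R^2)}$ at most $\lambda$. By \eqref{eq:coefficients}, any identity in $\calL$ involving $\partial$, $\bar\partial$ and conjugation holds for the local expansions up to an error of norm $\rme^{-cR^2}$, with $c>0$ independent of $L$.

Comparing constant terms shows that no $h\in\calL$ has $\partial h=1$. Hence $\partial$ maps a monic polynomial of degree $k\geq1$ in $Z$ over $\calL$ to a polynomial of degree exactly $k-1$. In particular, $Z$ has no minimal polynomial, so it is transcendental over $\calL$.

\subsection{The fields $\calK$ and $\overline\calK$ are linearly disjoint}

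The following proposition is the main analytic input. Its proof combines Loewner's matrix from rational interpolation \cite{Lo} with the construction of an auxiliary function, as in transcendence theory.

\begin{proposition}\label{prop:disjoint}
Multiplication $\calK\otimes_\calL\overline\calK\to\calM$ is injective.
\end{proposition}

\begin{proof}
Let $A_1,\dots,A_r,B_1,\dots,B_r$ be moderate, with $B_1$ not negligible and $\sum A_i\overline{B_i}=0$ in $\calM$. We have to show that the $A_i$ are linearly dependent over $\calL$. Put $B_i^*(w)=\overline{B_i(\bar w)}$ and $K(z,w)=\sum A_i(z)B_i^*(w)$.

We may assume that, for some $0<c<1$ and every $M$,
\begin{equation}\label{eq:small}
|K(\lambda,\bar\lambda)|\leq\rme^{-cR^2}\quad\text{for all }\lambda\in\bbZ^2\cap D(MR).
\end{equation}
Indeed, multiply the $B_i$ by the product of $(z-\lambda)/R$ over the exceptional points $\lambda\in D(M_nR)$. If $M_n\to\infty$ slowly, this product is moderate. It is not negligible because it is monic in $z/R$.

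Fix a large integer $M$, and put $m=\lceil R/M^2\rceil$ and $N=\lceil R/M\rceil$. Below, $C$ does not depend on $M$.

\emph{Step 1: A matrix with few large singular values.} Define
\[
\mathsf L(s):=\left(\frac{K(2j+s,\,2k-s)}{1-\rme^{2\pi(s+j-k)}}\right)_{|j|\leq MR,\ |k|\leq R}.
\]
Let $s\in[0,2]$ have distance at least $1/R$ from $\bbZ$. We claim that fewer than $m/2$ singular values of $\mathsf L(s)$ exceed $\rme^{-cR^2/8}$.

Choose $M'\geq8(M+2)$ so large that $l=\lceil R/M'\rceil$ satisfies $4rl\leq m$. The poles of $\mathsf L$ lie in $\bbZ^2$, and the residues of its entries have the form $-K(\lambda,\bar\lambda)/(2\pi)$ with $\lambda\in\bbZ^2$. Subtract the principal parts in $D(2M'R)$, and call the result $\mathsf L_0$. By \eqref{eq:small}, $\|\mathsf L-\mathsf L_0\|\leq\rme^{-2cR^2/3}$ at distance at least $R^{-2}$ from $\bbZ^2$. Take a circle about $s$, with radius in $[M'R,M'R+1]$, that keeps this distance. On it, $\|\mathsf L_0\|\leq\rme^{o(R^2)}$.

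For $s'$ in two thirds of this circle, the numbers $\Re(s'+j-k)$ have a common sign and modulus at least $M'R/4$. Expand the reciprocal of the denominator in a geometric series. Each term contributes a matrix of rank at most $r$, and the remainder after $l$ terms has norm at most $\rme^{-R^2}$. So the singular values satisfy $\sigma_{rl+1}(\mathsf L_0(s'))\leq\rme^{-cR^2/2}$ there. The function $\log(\sigma_1\cdots\sigma_{2rl})=\log\|\wedge^{2rl}\mathsf L_0\|$ is subharmonic. Therefore
\[
2rl\,\log\sigma_{2rl}(\mathsf L_0(s))\leq2rl\cdot o(R^2)-\tfrac23\cdot rl\cdot\tfrac c2R^2,
\]
which proves the claim.

\emph{Step 2: Relations along one progression.} Call such an $s$ \emph{suitable} if there is a set $I$ of $m$ indices $|k|\leq R$ with $|B_1^*(2k-s)|\geq\rme^{-R^2/M}$. By Lemma~\ref{lem:cartan}, the suitable $s$ have measure $2-o(1)$. Put $t_k=\rme^{\pi(2k-s)}$. For $v\in\bbC^I$, define
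\[
q_i(t):=\sum_{k\in I}v_kB_i^*(2k-s)\prod_{k'\in I\setminus\{k\}}(1-t/t_{k'}).
\]
Evaluating $q_1$ at the points $t_k$ gives $\|v\|\leq\rme^{CR^2/M}\|q\|$, where $\|q\|$ is the largest modulus of a coefficient of $q_1,\dots,q_r$. For $z=2j+s$, we have
\[
\sum_iq_i(\rme^{\pi z})A_i(z)=(\mathsf L(s)v)_j\prod_{k\in I}(1-\rme^{\pi z}/t_k),
\]
and the product has modulus at most $\rme^{CR^2/M}$. By Step 1, if $M$ is large, there is a space $Y_s$ of $r$-tuples of polynomials of degree less than $m$, with $\dim Y_s\geq m/2$, such that
\begin{equation}\label{eq:progression}
\Big|\sum_iq_i(\rme^{\pi z})A_i(z)\Big|\leq\rme^{-cR^2/9}\|q\|,\qquad q\in Y_s,\quad z\in(s+2\bbZ)\cap D(MR).
\end{equation}

\emph{Step 3: One relation in the plane.} By averaging, there is $s_0\in[0,2/N)$ such that all but $o(N)$ of the points $s_0+2j/N$, $0\leq j<N$, are suitable. At the others, put $Y_s=\{0\}$. Let $N'=\lfloor(1-\frac1{4r})N/2\rfloor$, and consider
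\[
P_i(z)=\sum_{|h|\leq N'}\ \sum_{0\leq k<m}c_{ihk}\,\rme^{\pi\rmi hz}\rme^{\pi kz}.
\]
On $s+2\bbZ$, the tuple $(P_i)$ is a tuple of polynomials in $\rme^{\pi z}$. We require it to lie in $Y_s$ for each of our $N$ points $s$. This imposes at most $(r-\frac12+o(1))mN$ linear conditions on $(r-\frac14+o(1))mN$ unknowns. Take a solution with $\max|c_{ihk}|=1$, and put $U=\sum P_iA_i$.

By \eqref{eq:progression}, $|U|\leq\rme^{-cR^2/10}$ at the zeros of $S(z)=\sin(\pi N(z-s_0)/2)$ in $D(MR)$. Throughout $D(MR)$, we have $|U(z)|\leq\exp(\pi N'|\Im z|+CR^2/M)$. For $x\in[-R,R]$, integrate
\[
\frac{S(x)\,U(z)}{(z-x)\,S(z)}\exp\Big(-\frac{(z-x)^2}{rM^2}\Big)
\]
around a rectangle with horizontal sides $\Im z=\pm MR/8$. Place its vertical sides within distance one of $\Re z=\pm MR/2$, midway between zeros of $S$. Up to a factor $\rme^{CR^2/M}$, the integrand is bounded by $\rme^{(1-\pi)R^2/(64r)}$ on the horizontal sides and by $\rme^{(1/64-1/9)R^2/r}$ on the vertical sides. For large $M$, the residue theorem gives
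\[
|U|\leq\rme^{-c'R^2}\quad\text{on }[-R,R],\qquad c'=\min\big(c/11,\,1/(40r)\big).
\]

Since $c'$ does not depend on $M$, we may let $M\to\infty$ slowly. The $P_i$ are then short sums, and by \eqref{eq:coefficients} they are not all negligible. By Lemma~\ref{lem:cartan}, $U$ is negligible. This is the required relation.
\end{proof}

\section{The phase is linear near most lattice points}

We now solve the equation $V_A\overline{V_B}=\overline{V_A}V_B$ by algebra.

\begin{proposition}\label{prop:local}
There is $c>0$ such that, for every $L$ and most $\lambda$, some linear phase $\theta_\lambda$ satisfies
\begin{equation}\label{eq:local}
|\overline{V_A}-\theta_\lambda V_A|\leq\rme^{-cR^2}\quad\text{on }\bbZ^2\cap D(\lambda,L).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: Factorisation.} By Proposition~\ref{prop:disjoint}, $W=\bar Z$ is transcendental over $\calK$, and our equation holds in $\calK\otimes_\calL\overline\calK$. Choose an $\calL(W)$-linear map $\overline\calK\to\calL(W)$ that sends $\bar A$ to $1$, and apply it to the second factor. It turns $\overline{V_A}$ and $\overline{V_B}$ into polynomials in $Z$ over $\calL(W)$, the first of which is monic. Hence $V_B/V_A=\ell_B/\ell_A$ with coprime $\ell_A,\ell_B\in\calL[Z,W]$.

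By Gauss's lemma, $\ell_A$ and $\ell_B$ are coprime in $\calL(Z)[W]$, and therefore in $\calK[W]$. By (R1), so are $V_A$ and $V_B$. Thus
\[
V_A=H\ell_A,\qquad V_B=H\ell_B,\qquad H\in\calK\setminus\{0\}.
\]
It follows that $\ell_A\overline{\ell_B}=\overline{\ell_A}\ell_B$. By coprimality, $(\overline{\ell_A},\overline{\ell_B})=\kappa(\ell_A,\ell_B)$ with $\kappa\in\calL$. After multiplying both polynomials by $1+\kappa$, or by $\rmi$ if $\kappa=-1$, we may assume that they are real. Conjugation exchanges $Z$ and $W$, so both have degree $d$ in each variable.

Comparing coefficients of $W$, we find $A=Hq_A$ and $B=Hq_B$ with $q_A,q_B\in\calL[Z]$. Put $h=\partial H/H$ and $\mathsf D=\partial+h$. The same comparison shows that
\begin{equation}\label{eq:chain}
\mathsf D^jq_A=\partial^jA/H,\qquad\mathsf D^jq_B=\partial^jB/H\qquad(0\leq j\leq d)
\end{equation}
are polynomials in $\calL[Z]$ of degree at most $d$ without a common factor. In particular, $h\in\calL(Z)$. Put $r=B/A$. By (R1), $\partial r\neq0$.

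\emph{Step 2: $h$ is a polynomial in $Z$.} Suppose that $h$ has a pole at a monic irreducible polynomial $\mathfrak p\in\calL[Z]$. Recall that $\mathfrak p$ does not divide $\partial\mathfrak p$. If $q$ has order $k\geq0$ at $\mathfrak p$, then $\mathsf Dq/q$ differs from $h+k\,\partial\mathfrak p/\mathfrak p$ by a function that is regular at $\mathfrak p$. So $\mathsf D$ strictly lowers the order, except possibly for one value $k=k_0\geq1$. If such a $k_0$ exists, the pole of $h$ is simple, and $\mathsf D$ preserves the property of having order at least $k_0$.

Let $q$ be a generic $\bbC$-linear combination of $q_A$ and $q_B$. By \eqref{eq:chain}, some $\mathsf D^jq$ with $j\leq d$ has order zero. Necessarily $j=d$, since $\mathsf D^{j+1}q$ has a pole. The order $k_0$ cannot occur earlier in the chain, so $q$ has order at least $d$. Hence $q_A$ and $q_B$ both have degree $d$ and are $\calL$-multiples of $\mathfrak p^d$. Then $r\in\calL$, and the coefficients of $Z^dW^d$ show that $r$ is real. By \eqref{eq:leibniz}, the real polynomial $\ell_B-r\ell_A$ has degree $d-1$ in $W$, with leading coefficient $-d(\partial r)q_A$. So it has degree $d$ in $Z$, a contradiction.

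\emph{Step 3: $h$ belongs to $\calL$.} Otherwise, \eqref{eq:chain} forces $\deg h=1$ and $q_A,q_B\in\calL$. Then $r\in\calL$ and
\[
\partial A/A=v-\beta Z,\qquad v,\beta\in\calL,\quad\beta\neq0.
\]
Put $Y=W+\beta Z$ and $\alpha_1=\gamma_1-dv$. We have
\[
\frac{\ell_A}{q_A}=\gamma(Y-v-\partial)1=Y^d+\alpha_1Y^{d-1}-\binom d2(\partial\beta)ZY^{d-2}+\cdots,
\]
where the omitted terms have total degree at most $d-2$. The homogeneous components of a real polynomial are real. The top components of $\ell_A$ and $\ell_B$ give $\beta\bar\beta=1$, $\bar Y=Y/\beta$ and $\bar r=r$. By \eqref{eq:leibniz}, the top component of $r\ell_A-\ell_B$ is $dq_A(\partial r)Y^{d-1}$. So $\partial r/Y$ is real, that is,
\begin{equation}\label{eq:transport}
\partial r=\beta\,\bar\partial r.
\end{equation}

Let $t=\partial^2r/\partial r$. For $\ell_A$ and for $r\ell_A-\ell_B$, divide the second homogeneous component by the first. We obtain the real elements
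\[
\frac{\alpha_1}Y-\frac{d(d-1)}2\frac{Z\,\partial\beta}{Y^2},\qquad
\frac{d-1}d\left(\frac{\alpha_1-dt/2}Y-\frac{d(d-2)}2\frac{Z\,\partial\beta}{Y^2}\right).
\]
Since $d\geq2$, it follows that $t/Y-Z\,\partial\beta/Y^2$ is real. Its conjugate is $(\beta\bar t+\bar\partial\beta)/Y-Z\beta\,\bar\partial\beta/Y^2$, so $t=\beta\bar t+\bar\partial\beta$. On the other hand, applying $\partial$ to \eqref{eq:transport} gives $t=\beta\bar t+\bar\partial\beta+\partial\beta/\beta$. Therefore $\partial\beta=0$.

Write $\beta=P/Q$ with short sums $P,Q$. By Lemma~\ref{lem:cartan}, there is a circle about $0$ with radius in $[R,2R]$ on which $|Q|\geq\rme^{-o(R^2)}$. On this circle, $P/Q$ differs from a constant $\beta_0$ by at most $\rme^{-cR^2}$. By the maximum principle, $P-\beta_0Q$ is negligible. So we may regard $\beta$ as a sequence of complex numbers of modulus one.

Now $\ell_A/q_A=Y^d+\alpha_1Y^{d-1}+\alpha_2Y^{d-2}+\cdots$ is a polynomial in $Y$ over $\calL$, with
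\[
\alpha_2=\frac{d-1}{2d}\,\alpha_1^2+\binom d2\partial v+\text{constant}.
\]
Reality gives $\alpha_1=\beta\bar\alpha_1$ and $\alpha_2=\beta^2\bar\alpha_2$. Together, these show that $(\partial-\beta\bar\partial)v$ is constant.

Consider the local expansion of $v$ at $\lambda$, with $L=3$. On $D(\lambda,2)$, the terms with $|\mu|>R^2$ or $|\bar\mu-\beta\mu|>R^{-3}$ contribute at most $\rme^{-cR^2}$. Any two of the remaining frequencies satisfy $|\Im(\bar\mu\mu')|<1$, so they are parallel. If one of them is nonzero, let $\mu_0$ be a primitive vector on their line, and let $\nu$ be an integer multiple of $2\rmi\mu_0/|\mu_0|^2$ with $1\leq|\nu|\leq2$. Otherwise, choose $|\nu|=1$ with $\beta\nu+\bar\nu=0$.

In both cases, $\nu$ does not depend on $\lambda$, the remaining terms have period $\nu$, and $|\beta\nu+\bar\nu|\leq2R^{-3}$. Hence $v(\cdot+\nu)=v$ in $\calK$. It follows that $E_\nu+b(\beta\nu+\bar\nu)A\,A(\cdot+\nu)$ is negligible. So $E_\nu=O(R^{-3})$ on $D(1)$, contrary to (R1).

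\emph{Step 4: Integration.} Since $h\in\calL$, the operator $\mathsf D$ does not raise degrees. As $\ell_A=\gamma(W-\mathsf D)q_A$ has degree $d$ in $Z$, so does $q_A$. The leading coefficient of $q_A$ is real, and we absorb it into $H$. Write $q_A=Z^d+q_1Z^{d-1}+\cdots$. The coefficient of $W^{d-1}$ in $\ell_A$ is
\[
(\gamma_1-dh)Z^d+\big((\gamma_1-dh)q_1-d^2-d\,\partial q_1\big)Z^{d-1}+\cdots.
\]
Reality of $\ell_A$ shows first that $\bar q_1=\gamma_1-dh$, and then that $\partial q_1$ is real. Thus $\partial\bar h=\bar\partial h$.

In the local expansion of $h$, the numbers $\mu h_\mu$ are therefore real, up to an error of norm $\rme^{-cR^2}$. By Lemma~\ref{lem:cartan}, the identity $\partial H/H=h$ holds on $D(\lambda,L)$ up to an error $\rme^{-cR^2}$, for most $\lambda$. On such a disc,
\[
\log H(z)=\text{constant}+bh_0z+\sum_{\mu\neq0}\frac{b\,\mu h_\mu}{\pi|\mu|^2}\chi_\mu(z)+O(\rme^{-cR^2}).
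\]
At lattice points the series is real, up to the same error. So $\bar H/H$ is within $O(\rme^{-cR^2})$ of a linear phase on $\bbZ^2\cap D(\lambda,L)$. Since $\overline{V_A}=(\bar H/H)V_A$ in $\calM$, we obtain \eqref{eq:local} with a smaller $c$, which is still independent of $L$.
\end{proof}

\section{The phase is linear on the whole lattice}

So far, $\theta_\lambda$ may vary with $\lambda$, and the exceptional points may include a large disc about the origin. To deal with both problems, we slide paraboloids over the errors $e_\theta:=\overline{V_A}-\theta V_A$. Given $\eta>0$, we say that a nonzero function $e$ on $\bbZ^2$ \emph{peaks at $\lambda$ with centre $y$} if $|e|\rme^{-\eta|\cdot-y|^2}$ is maximal at $\lambda$. In that case,
\begin{equation}\label{eq:peak}
|e(\lambda+\zeta)|\leq|e(\lambda)|\,\rme^{\xi\cdot\zeta+\eta|\zeta|^2},\qquad\xi=2\eta(\lambda-y),\quad\zeta\in\bbZ^2.
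\end{equation}

We need two elementary facts.
\begin{itemize}
\item[(F1)] Multiply a nonzero polynomial of degree at most $m$ in $\zeta,\bar\zeta$ by a nonzero combination of two linear phases. The product cannot vanish on a square block of $(2m+2)^2$ lattice points. Indeed, it is not identically zero, and it satisfies linear recurrences of order $2m+2$ along rows and columns.
\item[(F2)] Let $t\neq0$ be a difference of two linear phases, and put $\|t\|=|t(0)|+|t(1)|+|t(\rmi)|$. Then $|t(\zeta)|\leq C(1+|\zeta|)\|t\|$. If $\|t\|\to0$, every pointwise limit of $t/\|t\|$ is a linear phase times a nonzero affine function.
\end{itemize}

\begin{lemma}\label{lem:peaks}
There are $\eta>0$ and $C$, depending only on $d$, with the following property. Let $U=\sum_{j\leq d}\bar z^jF_j$, where the $F_j$ are entire of type less than $1/(2d+2)$, and let $\lambda\in\bbZ^2$. Then the centres $y$ for which some $\bar U-\theta U$ peaks at $\lambda$ can be covered by $C$ discs of radius $C$.
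\end{lemma}

\begin{proof}
Let $\mathsf k(j+\rmi l)=(-1)^{j+l+jl}\rme^{-\pi(j^2+l^2)/2}$. These are the residues of $1/\sigma$, where $\sigma$ is the Weierstrass function of $\bbZ^2$. The residue theorem gives $\mathsf k*F=0$ for every entire $F$ of type less than $\pi/2$ (cf.~\cite{P}). It follows that the $(d+1)$-fold convolution power $\mathsf k^{*(d+1)}$ annihilates $U$ and $\bar U$. Indeed, after expanding the powers of $\bar z$ in the multiple sum, each term is holomorphic in at least one summation variable.

The Fourier series of $\mathsf k$ is a translate of the squared modulus of the Zak transform of $\varphi$. So it has exactly one zero on the torus \cite[Ch.~8]{G}.

Suppose that the lemma is false. For $\eta=1/m$, we then find arbitrarily many peaks at one point whose vectors $\xi$ in \eqref{eq:peak} are at least $m$ apart. Translate this point to $0$. By compactness, we can select three of the peaking functions, $e_j=\bar U-\theta_jU$ for $j=1,2,3$, with $\|\theta_j-\theta_l\|\leq1/m$. Put $v_j(\zeta)=e_j(\zeta)\rme^{-\xi_j\cdot\zeta}/e_j(0)$. Then $v_j(0)=1$ and $|v_j|\leq\rme^{|\zeta|^2/m}$.

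Each $v_j$ has the form $\omega_1U_1+\omega_2\overline{U_2}$, where $\omega_1,\omega_2$ are linear phases and $U_1,U_2$ are of the same kind as $U$. So $v_j$ is annihilated by $(\omega_1\mathsf k)^{*(d+1)}*(\omega_2\mathsf k)^{*(d+1)}$. The bound on the type ensures absolute convergence. Let $m\to\infty$ along a subsequence. The limit of $v_j$ is bounded, and its spectrum has at most two points. It is therefore a nonzero combination of two linear phases.

If the $\theta_j$ are distinct, then $\sum t_je_j=0$ with
\[
(t_1,t_2,t_3)=(\theta_2-\theta_3,\ \theta_3-\theta_1,\ \theta_1-\theta_2).
\]
If two of them coincide, we use the two-term relation with coefficients $1$ and $-1$, and we discard the third index. Consider the affine functions $g_j(\zeta)=\log(\|t_j\|\,|e_j(0)|)+\xi_j\cdot\zeta$. For $j\neq l$, the set $\{|g_j-g_l|\leq\sqrt m\}$ is a strip of width at most $2/\sqrt m$. A fixed large square therefore contains a $4\times4$ block of lattice points whose convex hull misses these strips. On this block, one $g_j$ exceeds the others by $\sqrt m$. The relation and (F2) show that $t_jv_j/\|t_j\|\to0$ on the block. This contradicts (F1).
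\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entire}]
Fix $\eta$ from Lemma~\ref{lem:peaks}, which applies to $U=V_A$. In Proposition~\ref{prop:local}, let $L\to\infty$ slowly. Call $\lambda\in\bbZ^2\cap D(R)$ \emph{good} if \eqref{eq:local} holds and if \eqref{eq:contact} holds for $A$ at some $z_\lambda\in D(\lambda,1)$, with $\tau=b$ and a vector $|\xi_\lambda|\leq bR$. By Proposition~\ref{prop:local} and (R3), all but $o(R^2)$ lattice points of $D(R)$ are good.

Put $y_\lambda=z_\lambda-\xi_\lambda/(2\eta)$. Comparing \eqref{eq:contact} at two good points gives $(\xi_\lambda-\xi_{\lambda'})\cdot(z_\lambda-z_{\lambda'})\leq2b|z_\lambda-z_{\lambda'}|^2$. As $b\to0$, it follows that
\begin{equation}\label{eq:monotone}
|\lambda-\lambda'|\leq2|y_\lambda-y_{\lambda'}|+2.
\end{equation}

Fix a small $\delta>0$. For good $\lambda\in D(\delta R)$, let $\lambda'$ be a point where $e_{\theta_\lambda}$ peaks with centre $y_\lambda$. By (R2), the maximum in question is at least $\rme^{-5\eta\delta^2R^2}$. Since $|e_\theta|\leq C\rme^{|Z|^2/2}$, the maximum is attained, and for small $\delta$ we have
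\begin{equation}\label{eq:large}
|\lambda'|\leq R,\qquad|e_{\theta_\lambda}(\lambda')|\geq\rme^{-cR^2/2}.
\end{equation}
By Lemma~\ref{lem:peaks} and \eqref{eq:monotone}, the map $\lambda\mapsto\lambda'$ has bounded multiplicity. So we can choose a good $\lambda\in D(\delta R)$ for which $\lambda'$ is good as well.

We describe $V_A$ near $\lambda'$. Write $z'=z_{\lambda'}$ and $\xi'=\xi_{\lambda'}$. By \eqref{eq:contact}, $A(z'+\zeta)=A(z')\rme^{\bar\xi'\zeta}\phi(\zeta)$ with $\phi(0)=1$ and $|\phi|\leq\rme^{b|\zeta|^2}$. Hence, for some $X\in\bbC$,
\[
V_A(z'+\zeta)=A(z')\rme^{\bar\xi'\zeta}s(\zeta,\bar\zeta),\qquad s(\zeta,\zeta')=\gamma(X+b\zeta'-\partial)\phi(\zeta).
\]
On the bidisc of radius $b^{-1/2}$, we have $s=O(S)$ with $S=(|X|+b^{-1/2})^d$. So the Taylor terms of degree greater than $4d$ contribute $O(b^{2d+1/2}S)$ on bounded sets. If $|X|\geq1/b$, then $|s(0,0)|\geq S/2$. If $|X|<1/b$, the coefficient of $\zeta'^d$ is $b^d\geq2^{-d}b^{2d}S$. In both cases, a suitable multiple of $s$ converges locally uniformly to a nonzero polynomial.

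Let $t=(\theta_{\lambda'}-\theta_\lambda)(\lambda'+\cdot)$ and $\xi=2\eta(\lambda'-y_\lambda)$, so that $|\xi|=O(R)$. By \eqref{eq:local} at $\lambda'$,
\[
e_{\theta_\lambda}(\lambda'+\zeta)=t(\zeta)V_A(\lambda'+\zeta)+O(\rme^{-cR^2})
\]
for each fixed $\zeta\in\bbZ^2$. Put $u(\zeta)=t(\zeta)V_A(\lambda'+\zeta)\rme^{-\bar\xi'\zeta}$. By \eqref{eq:peak} and \eqref{eq:large}, we have $t\neq0$ and
\[
|u(\zeta)|\leq4|u(0)|\,\rme^{(\xi-\xi')\cdot\zeta+\eta|\zeta|^2}.
\]
By (F2) and the previous paragraph, a suitable multiple of $u$ converges to a function of the kind in (F1). If $\xi-\xi'$ were unbounded, this limit would vanish on the lattice points of an open half-plane, contrary to (F1). So $\xi-\xi'=O(1)$, which means that $y_\lambda-y_{\lambda'}=O(1)$.

By \eqref{eq:monotone}, $|\lambda-\lambda'|=O(1)$, and so $\lambda'\in D(\lambda,L)$. Now \eqref{eq:local} at $\lambda$ contradicts \eqref{eq:large}. Hence the sequence $(a_n,A_n,B_n)$ does not exist.
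\end{proof}

\begin{remark}[Scope of the proof]
The argument uses compactness and gives no numerical value for $a_0$. For $\deg p=0$, Theorem~\ref{thm:main} is false by \cite{ABW}. For $\deg p=1$, Step~3 of Proposition~\ref{prop:local} breaks down, and we leave the classification open in that case.
\end{remark}

\section{The set of counterexamples is nowhere dense}

Let $\calV_\zeta$ be the closed subspace of all $f$ of the form \eqref{eq:universal}, and let $\calV=\bigcup_\zeta\calV_\zeta$. By Theorem~\ref{thm:main}, every signal outside $\calV$ is determined up to global phase among all of $L^2(\bbR)$. It remains to see how small $\calV$ is.

\begin{theorem}\label{thm:consequences}
Let $\psi=p\varphi$ with $\deg p\geq2$, and let $a$ be sufficiently small.
\begin{enumerate}
\item $\mathfrak C_\psi(a\bbZ^2)$ consists exactly of those $f\in\calV$ whose coefficient sequence is not a complex multiple of a real sequence. The set $\calV$ is closed and nowhere dense.
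\item If $f$ or its Fourier transform vanishes on a half-line, then $f\notin\mathfrak C_\psi(a\bbZ^2)$.
\item If $\psi$ is not a multiple of a real-valued function, then no real-valued $f$ lies in $\mathfrak C_\psi(a\bbZ^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume that $3(d+1)a^2<1$, and let $\Gamma$ be a union of at most three distinct cosets $\zeta_j+a^{-1}\bbZ^2$. We claim that
\begin{equation}\label{eq:independence}
\sum_{\kappa\in\Gamma}\rho(\kappa)(p_\kappa\varphi)=0\ \text{ in }L^2(\bbR),\quad\deg p_\kappa\leq d,\qquad\text{implies}\qquad p_\kappa=0\ \text{ for all }\kappa.
\end{equation}
Fix $\kappa$. The functions $(z-\kappa)^{-l}\prod_j\sigma(a(z-\zeta_j))^{d+1}$, $1\leq l\leq d+1$, belong to the Fock space. They vanish to order $d+1$ on $\Gamma\setminus\{\kappa\}$, and they span all jets of order $d$ at $\kappa$. Pairing the sum with their inverse Bargmann transforms and using \eqref{eq:bargmann} proves the claim.

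1) By \eqref{eq:independence}, a nonzero $f\in\calV$ determines its coset and its coefficients. So the description of $\mathfrak C_\psi(a\bbZ^2)$ follows from Theorem~\ref{thm:main}. The set $\calV$ is closed because $\calV_\zeta=\rho(\zeta)\calV_0$ and $\zeta$ may be restricted to a compact square.

Suppose that $\calV$ contains a ball about $f$. We may assume that the ball does not contain $0$. Apply \eqref{eq:independence} to the relation $(f+g)+(f-g)-2f=0$ for small $g$. It shows that the whole ball lies in one $\calV_\zeta$. Then $\calV_\zeta=L^2(\bbR)$, contrary to \eqref{eq:independence}.

2) The Fourier transform maps $\calV$ onto the corresponding set for the window $\hat\psi$, which has the same degree. Applying it repeatedly, we see that it suffices to exclude a nonzero $f\in\calV$ that vanishes on a right half-line. Summing over the modulations in \eqref{eq:universal} gives
\[
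f(t)=\rme^{2\pi\rmi\omega_0t}\sum_kc_k(t)\psi(x_k-t),\qquad x_k=x_0+k/a,
\]
where the $c_k$ have period $a$ and $\int_0^a\sum|c_k|^2<\infty$. So, for a suitable $t$, the sequence $c_k:=c_k(t)$ is bounded and nonzero, and $\sum_kc_k\psi(x_k-s)=0$ for all $s\in t+a\mathbb N$.

For $s\geq0$, let $k(s)$ maximise $|c_k|\rme^{-\pi(x_k-s)^2}$. This function is nondecreasing, and $|x_{k(s)}-s|\leq s+O(1)$. So it takes at most $2aS+O(1)$ values on $[0,S]$. Discard the points $s$ within distance one of a jump of $k(s)$, and those for which $x_{k(s)}-s$ is within distance one of a zero of $p$. This removes at most $2(d+1)aS+O(1)$ intervals of length two. If $a$ is small and $S$ is large, some $s\in(t+a\mathbb N)\cap[1,S-1]$ remains.

For this $s$ and $k=k(s)$, the $j$-th term of the sum is at most $(1+|j-k|/a)^d\rme^{-2\pi|j-k|/a}$ times the $k$-th term in modulus. For small $a$, the sum cannot vanish.

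3) We have $\overline{\rho(\kappa)u}=\rho(\bar\kappa)\bar u$. If $f\in\calV$ is real-valued and nonzero, then \eqref{eq:independence}, applied to $f-\bar f=0$, shows that $\bar\psi$ is proportional to $\psi$. So $\psi$ is a multiple of a real-valued function.
\end{proof}

\begin{remark}
Statement 2) differs from the lattice results for compactly supported signals in \cite{GL3} in two ways. The lattice does not depend on the length of the support, and the competing signal is an arbitrary element of $L^2(\bbR)$. The assumption in 3) is necessary, because every real window has real-valued counterexamples on every square lattice \cite[Theorem~1.5]{GL2}.
\end{remark}

\end{document}
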